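# On the Implicit Bias of Two-Layer ReLU Networks: Global Error Bound and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a homogeneous network separates its training data, gradient flow converges in direction to a KKT point of the max-margin problem. The speed of this convergence is understood for linear predictors, but sharp rates for ReLU networks are confined to special datasets. We determine the worst-case rate for two-layer ReLU networks. For every dataset and every width, the direction converges at rate $(\log\log t)^{-1/2}$ and the normalized margin at rate $(\log\log t)^{-2}$, and neither exponent can be improved. For almost every dataset both errors are bounded by a power of $1/\log t$. These statements cover gradient flow, gradient descent and shuffled SGD with any constant step size. They follow from a *global error bound* for the margin whose exponent does not depend on the data, the dimension or the width, and which needs no uniqueness, strict complementarity or local optimality. The same argument gives the worst-case Łojasiewicz exponent $3/4$ under weight decay, and exponential convergence of gradient flow for almost all regression targets.

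## 1 Introduction

Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, consider the training problem

$$\min_\theta\ L(\theta):=\sum_{i=1}^n\ell(F_i(\theta)),\qquad F_i(\theta):=y_i\sum_{j=1}^m a_j\,\sigma(w_j^\top x_i).\tag{1.1}$$

Here $\sigma(p)=\max\{p,0\}$, the loss $\ell(p)$ is $e^{-p}$ or $\log(1+e^{-p})$, and $\theta$ collects the neurons $\theta_j=(a_j,w_j)$. Both layers are trained. When the loss is driven to zero the norm of $\theta$ diverges, so the objects of interest are the direction and the normalized margin,

$$u:=\theta/\|\theta\|,\qquad \gamma(\theta):=\min_i F_i(\theta)/\|\theta\|^2 .$$

Lyu and Li (2020) and Ji and Telgarsky (2020) proved that, once the loss is below $\ell(0)$, gradient flow converges in direction to a KKT point of the margin. Many analyses of generalization and robustness take this limit as their description of a trained network, so it matters how fast the limit is approached. Ji and Telgarsky list convergence rates, for gradient descent and its stochastic variant, among their open problems.

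For linear predictors the directional error is $O(\log\log t/\log t)$ on every separable dataset and $O(1/\log t)$ on almost every one (Soudry et al., 2018). We know of no corresponding sharp result for (1.1), even for gradient flow. General Łojasiewicz theory does not supply one, because its exponents are either unspecified or deteriorate exponentially with the number of parameters (D'Acunto and Kurdyka, 2005).

**Contributions.**

1. We prove that the distance from the margin to a finite set of values is at most a constant times $r^{4/3}+\epsilon$, where $r$ and $\epsilon$ are the stationarity and complementarity residuals. This holds for all data and widths. For almost all inputs the exponent $4/3$ improves to $2$.
2. We deduce the rates $(\log\log t)^{-1/2}$ for the direction and $(\log\log t)^{-2}$ for the margin, and show that both are attained from an open set of initializations. For almost all inputs the rates improve to $(\log t)^{-c}$.
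3. For gradient flow with weight decay, from any initialization, we obtain the tight rates $t^{-1/2}$ for the parameters and $t^{-2}$ for the objective. With the squared loss and almost all targets, convergence is exponential.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $F=(F_i)_{i\in[n]}$. The probability simplex is $\Sigma_n$, and $\|\cdot\|$ is the Euclidean or operator norm. Subscripts on $\theta$ index neurons and superscripts index time. Positive constants $c,C$ may change between lines, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Related Work

Beyond the papers above, Chizat and Bach (2020) characterize the limit for infinitely wide two-layer networks. Schechtman and Schreuder (2025) show that the limit directions of constant-step SGD on nonsmooth homogeneous networks are KKT points when the normalized margin stays bounded away from zero. We use their view of the normalized iterates as an approximate margin flow, together with the smoothed margin of Lyu and Li. Quantitative analyses exist for nearly orthogonal data (Kou et al., 2023) and for minimal ReLU models (Smorodinsky et al., 2026; Nguyen et al., 2026). Lai and Song (2025) control discrete subgradient sequences through stratifications; we use averaging over dyadic time scales for this purpose.

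The closest work on exponents is that of Ouyang et al. (2024). For the Hadamard parametrization of $\ell_1$-regularized least squares and logistic regression, they obtain the Łojasiewicz exponent $1/2$ at second-order stationary points with strict complementarity, and $3/4$ without it. We must also handle vector-valued neurons, ReLU kinks, saddle points, and a nonsmooth objective whose multipliers need not be unique. Josz and Ouyang (2026) find the same two exponents in matrix factorization, and Chen et al. (2025) prove an error bound for regularized linear networks. Chizat (2022) proves local exponential convergence of conic particle methods under nondegeneracy. Xu and Du (2023) show that surplus neurons slow convergence in a teacher–student model.

Fixing the activation pattern connects a ReLU network to the group lasso (Pilanci and Ergen, 2020). Error bounds for convex sum-of-norms problems combine Hoffman's bound with the curvature of the norm ball (Tseng, 2010; Zhou et al., 2015; Ho et al., 2019), and Ho et al. make their bound global by compactness. We use both devices. The passage from a Łojasiewicz inequality to a rate is classical (Attouch and Bolte, 2009). So is generic nondegeneracy by dimension counting (Drusvyatskiy et al., 2016), although here only the data may be perturbed.

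## 3 Preliminaries

### 3.1 Training algorithms

**Definition 3.1.** A matrix $\xi\in[0,1]^{n\times m}$ is *admissible* at $\theta$ if $\xi_{ij}=\mathbf 1\{w_j^\top x_i>0\}$ whenever $w_j^\top x_i\ne0$. For any $\xi\in[0,1]^{n\times m}$, let $J(\theta,\xi)$ be the matrix whose $i$th row is

$$J_i(\theta,\xi)=y_i\big(\sigma(w_j^\top x_i),\ a_j\xi_{ij}x_i^\top\big)_{j\in[m]}.$$

The map $J$ is affine in $\xi$. In $\theta$ it is positively homogeneous and Lipschitz, uniformly in $\xi$. Admissible matrices cover every convention for $\sigma'(0)$ in $[0,1]$ and all Clarke subgradients.

A *trajectory* $(\theta^t)_{t\ge0}$ is generated by either of the following methods.

- **Gradient flow.** The curve is locally absolutely continuous, and $\dot\theta=-\sum_i\ell'(F_i(\theta))J_i(\theta,\xi)^\top$ almost everywhere, with $\xi$ measurable and admissible.
- **Gradient descent and shuffled SGD.** Fix any $\eta>0$. In each epoch, partition $[n]$ into batches in any way and order. For each batch $\mathcal B$, update $\theta\leftarrow\theta-\eta\sum_{i\in\mathcal B}\ell'(F_i(\theta))J_i(\theta,\xi)^\top$ with $\xi$ admissible. Then $\theta^t$ is the iterate after $t$ epochs. A single batch gives gradient descent.

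**Assumption 3.2.** $\|\theta^t\|\to\infty$ and $\limsup_t\gamma(\theta^t)>0$.

This is necessary for the parameters to diverge along a direction of positive margin. For the Clarke flow it holds once $L(\theta^t)<\ell(0)$ (Lyu and Li, 2020). Appendix B.2 shows that for all the methods it holds after one iterate whose margin is positive and whose norm exceeds a threshold depending on that margin.

### 3.2 Bilinear models

Fix a sign pattern $\pi\in\{-1,0,1\}^{n\times m}$. Let $P_j$ be the orthogonal projection onto $\{w:w^\top x_i=0\text{ whenever }\pi_{ij}=0\}$, and let $A_j\in\mathbb R^{n\times d}$ have rows $y_i\mathbf 1\{\pi_{ij}=1\}x_i^\top P_j$. The *bilinear model* of $\pi$ is defined on the whole parameter space by

$$F^\pi(\theta):=\sum_j a_jA_jw_j .$$

For $g\in\mathbb R^n$ and $\lambda>0$, let $B=B(g,\lambda)$ be block diagonal with blocks

$$B_j=\begin{pmatrix}\lambda&-g^\top A_j\\-A_j^\top g&\lambda I\end{pmatrix},\qquad\text{so that}\qquad \tfrac12\theta^\top B\theta=\tfrac\lambda2\|\theta\|^2-g^\top F^\pi(\theta).\tag{3.1}$$

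**Lemma 3.3.** If $\operatorname{sign}(w_j^\top x_i)=\pi_{ij}$ for all $i,j$ and $\xi$ is admissible at $\theta$, then $F^\pi(\theta)=F(\theta)$ and $\|B(g,\lambda)\theta\|\le\|\lambda\theta-J(\theta,\xi)^\top g\|$.

**Lemma 3.4** (Hoffman, 1952)**.** For every matrix $M$ there is $C$ such that $\operatorname{dist}(z,\{z':Mz'\le b\})\le C\|(Mz-b)_+\|$ for all $z$ and all $b$ for which the set is nonempty.

## 4 Global Error Bound

We first analyze one bilinear model and then combine the finitely many patterns. Proofs are in Appendix A.

### 4.1 Problem structure

The smallest eigenvalue of $B_j$ is $\mu_j:=\lambda-\|A_j^\top g\|$. Every other eigenvalue is $\lambda$ or $\lambda+\|A_j^\top g\|$. Thus each neuron has at most one flat direction.

Call $(\theta^\star,g^\star,\lambda^\star)$ *stationary* if $\lambda^\star>0$ and $B^\star\theta^\star=0$, where $B^\star=B(g^\star,\lambda^\star)$. Its *tight* and *nonzero* neurons are

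$$\mathcal T=\{j:\|A_j^\top g^\star\|=\lambda^\star\},\qquad \mathcal S=\{j:\theta_j^\star\neq0\}.$$

For $j\notin\mathcal T$ the block $B_j^\star$ is invertible, so $\mathcal S\subseteq\mathcal T$. For $j\in\mathcal T$ it is positive semidefinite, and its kernel is spanned by the unit vector $\mathbf e_j=(1,A_j^\top g^\star/\lambda^\star)/\sqrt2$. Let $N$ have the columns $A_jA_j^\top g^\star/(2\lambda^\star)$, $j\in\mathcal T$. Then

$$F^\pi(\theta)=Nz\quad\text{if }\theta_j=\pm\sqrt{z_j}\,\mathbf e_j\text{ for }j\in\mathcal T\text{ and }\theta_j=0\text{ otherwise.}\tag{4.1}$$

**Definition 4.1.** A stationary triple is *regular on* $\mathcal I\subseteq[n]$ if the submatrices $N_{\mathcal I,\mathcal S}$ and $N_{\mathcal I,\mathcal T}$ have the same rank.

**Proposition 4.2.** Fix a stationary triple and sets $\mathcal I_0\subseteq\mathcal I\subseteq[n]$, and let

$$\mathcal P=\{p\in\mathbb R^n:\ p_i\ge F_i^\pi(\theta^\star)\text{ for }i\in\mathcal I,\text{ with equality for }i\in\mathcal I_0\}.$$

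There are a constant $C$ and a neighborhood of the triple with the following property. For $(\theta,g,\lambda)$ in the neighborhood, put $B=B(g,\lambda)$, $r=\|B\theta\|$ and

$$D=r^2+\sum_{j\in\mathcal T}\theta_j^\top B_j^\star\theta_j+\operatorname{dist}(F^\pi(\theta),\mathcal P)^2 .$$

Then $\|\theta_j\|\le Cr$ for $j\notin\mathcal T$, and some $\bar\theta\in\ker B^\star$ satisfies

$$F^\pi(\bar\theta)\in\mathcal P,\qquad\|F^\pi(\bar\theta)-F^\pi(\theta)\|\le C\sqrt D,\qquad \theta^\top B\theta-\bar\theta^\top B\bar\theta\le C\,r\,D^{1/4}.$$

If the triple is regular on $\mathcal I$, then $D^{1/4}$ can be replaced by $D^{1/2}$.

The residual carries little information about a small neuron, so the comparison point $\bar\theta$ must not enlarge such a neuron. We add this requirement to a linear system in the masses $\|\bar\theta_j\|^2$. Only the right-hand side of that system depends on $\theta$, so its Hoffman constant is uniform.

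### 4.2 Error bounds for the margin and for weight decay

For a unit vector $u$, a multiplier $q\in\Sigma_n$ and an admissible $\xi$, define

$$\kappa=q^\top F(u),\qquad r=\|J(u,\xi)^\top q-2\kappa u\|,\qquad \epsilon=\kappa-\gamma(u)\ge0 .$$

A unit vector of positive margin is a *KKT direction* if $r=\epsilon=0$ for some such $q$ and $\xi$.

**Definition 4.3.** The *global error bound (GEB) with exponent $\alpha$* holds if, for every level $\gamma_{\min}>0$, there are a finite set $\Gamma\subset\mathbb R$ and a constant $C$ such that

$$\operatorname{dist}(\gamma(u),\Gamma)\le C(r^\alpha+\epsilon)$$

for all $(u,q,\xi)$ as above with $\gamma(u)\ge\gamma_{\min}$.

**Theorem 4.4.** For every dataset and width, the GEB holds with $\alpha=4/3$.

**Theorem 4.5.** For all labels and widths, and Lebesgue-almost every $(x_1,\dots,x_n)$, the GEB holds with $\alpha=2$.

For weight decay, fix $\lambda>0$ and a $C^2$ function $f:\mathbb R^n\to\mathbb R$ that is bounded below and has a positive definite Hessian everywhere. Set

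$$\Phi(\theta)=f(F(\theta))+\tfrac\lambda2\|\theta\|^2,\qquad \nabla_\xi\Phi(\theta)=J(\theta,\xi)^\top\nabla f(F(\theta))+\lambda\theta .$$

This includes the exponential and logistic losses. It also includes regression, where all $y_i=1$ and $f(p)=\frac12\|p-Y\|^2$ for a target vector $Y$.

**Theorem 4.6.** For every dataset, width and bounded set of parameters, there are a finite set $\Gamma$ and a constant $C$ such that, on that set and for all admissible $\xi$,

$$\operatorname{dist}(\Phi(\theta),\Gamma)\le C\|\nabla_\xi\Phi(\theta)\|^\alpha$$

with $\alpha=4/3$. In regression, for all inputs and almost every $Y$, one can take $\alpha=2$.

The corresponding Łojasiewicz exponents are $1/\alpha=3/4$ and $1/2$. Statements that allow arbitrary inputs also cover hidden biases, by appending a coordinate $1$ to each $x_i$.

## 5 Convergence Rates

Proofs are in Appendix B. Constants in this section may depend on the data, the width and the trajectory.

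### 5.1 Rates of implicit bias

**Theorem 5.1.** For every dataset and width, every trajectory satisfying Assumption 3.2 converges in direction to a KKT direction $u^\infty$, and

$$\|u^t-u^\infty\|=O\big((\log\log t)^{-1/2}\big),\qquad|\gamma(\theta^t)-\gamma(u^\infty)|=O\big((\log\log t)^{-2}\big).$$

**Theorem 5.2.** For almost every $(x_1,\dots,x_n)$, both errors in Theorem 5.1 are $O((\log t)^{-c})$ for some $c>0$.

The direction evolves on the clock $\tau\asymp\log\log t$. On this clock the margin gap $E$ behaves like a solution of $E'\le-cE^{2/\alpha}$, and the GEB determines $\alpha$. Discrete iterates may cross ReLU kinks at every step, so we establish this inequality only after averaging over many steps.

**Theorem 5.3.** Let $x_1=(\sqrt3,1)$, $x_2=(-\sqrt3,1)$ and $y_1=y_2=1$. For every $m\ge2$ and $\eta>0$ there is a nonempty open set of initializations from which every trajectory satisfies Assumption 3.2, converges in direction to a global maximizer of the margin, and has

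$$\|u^t-u^\infty\|\asymp(\log\log t)^{-1/2},\qquad\gamma(u^\infty)-\gamma(\theta^t)\asymp(\log\log t)^{-2}.$$

In this example one neuron is tight but vanishes in the limit. Its share of $\|\theta\|^2$ decays like $1/\log\log t$.

### 5.2 Rates under weight decay

**Theorem 5.4.** Every locally absolutely continuous solution of $\dot\theta=-\nabla_\xi\Phi(\theta)$ on $[0,\infty)$, with $\xi$ admissible, converges to some $\theta^\infty$, and

$$\|\theta^t-\theta^\infty\|=O(t^{-1/2}),\qquad\Phi(\theta^t)-\Phi(\theta^\infty)=O(t^{-2}).$$

Neither exponent can be improved. In regression, for all inputs and almost every $Y$, both errors are $O(e^{-ct})$ from every initialization.

## 6 Conclusion

A single error bound, with an exponent independent of the problem size, determines the worst-case rate of implicit bias and of weight-decay training in two-layer ReLU networks. The slowest rates occur only on null sets of inputs or, in regression, of targets. The results are asymptotic: we do not estimate the constants or the generic exponent $c$, and the limit need not be globally optimal. The proof uses that each neuron has at most one flat direction, so it does not cover several outputs or more layers.

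## A Postponed Proofs in Sections 3 and 4

### A.1 Proof of Lemma 3.3

Let $P$ be the orthogonal projection acting on each neuron by $(a_j,w_j)\mapsto(a_j,P_jw_j)$. Then $P\theta=\theta$, so $(A_jw_j)_i=y_i\sigma(w_j^\top x_i)$ and $F^\pi(\theta)=F(\theta)$. Since $P_jx_i=0$ when $\pi_{ij}=0$, we have $A_j^\top g=P_j\sum_ig_iy_i\xi_{ij}x_i$. Hence $B\theta=P(\lambda\theta-J(\theta,\xi)^\top g)$. ∎

### A.2 Proof of Proposition 4.2

As the neighborhood shrinks, $D\to0$. We may therefore assume that $D\le1$, that $\lambda\ge\lambda^\star/2$, that $|\mu_j|\le\lambda$ for $j\in\mathcal T$, and that $B_j^{-1}$ is bounded for $j\notin\mathcal T$. The last condition gives $\|\theta_j\|\le Cr$ for $j\notin\mathcal T$. Put $z_j=\|\theta_j\|^2$ and $z_j^\star=\|\theta_j^\star\|^2$ for $j\in\mathcal T$.

**Step 1: reduction to masses.** For $j\in\mathcal T$ the nonzero eigenvalues of $B_j^\star$ are at least $\lambda^\star$. So $\theta_j$ lies within $C\sqrt D$ of one of $\pm\sqrt{z_j}\mathbf e_j$. By (4.1),

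$$\|F^\pi(\theta)-Nz\|\le C\sqrt D,\qquad\operatorname{dist}(Nz,\mathcal P)\le C\sqrt D.\tag{A.1}$$

Next expand $\theta_j$, $j\in\mathcal T$, in an eigenbasis of $B_j$. The eigenvalue $\mu_j$ has the smallest absolute value, so

$$|\mu_j|\sqrt{z_j}\le r.\tag{A.2}$$

Every other eigenvalue $\nu$ satisfies $0\le\nu-\mu_j\le2\nu\le2\nu^2/\lambda$. Hence $\theta_j^\top B_j\theta_j\le\mu_jz_j+2r^2/\lambda$.

Given $\bar z\in\mathbb R_+^{\mathcal T}$, define $\bar\theta\in\ker B^\star$ by $\bar\theta_j=\sqrt{\bar z_j}\mathbf e_j$ on $\mathcal T$ and $\bar\theta_j=0$ elsewhere. We have $\bar\theta_j^\top B_j\bar\theta_j\ge\mu_j\bar z_j$, and the neurons outside $\mathcal T$ contribute $O(r^2)$ to $\theta^\top B\theta$. Therefore

$$\theta^\top B\theta-\bar\theta^\top B\bar\theta\le\sum_{j\in\mathcal T}|\mu_j|\,|z_j-\bar z_j|+Cr^2.\tag{A.3}$$

**Step 2: choice of masses.** Consider the linear system

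$$N\bar z\in\mathcal P,\qquad\bar z\ge0,\qquad\bar z_j\le z_j\quad(j\in\mathcal T\setminus\mathcal S).$$

It has the solution $z^\star$, and its coefficient matrix does not depend on $\theta$. The vector $z$ can violate only the first constraint. By (A.1) and Lemma 3.4, some solution satisfies $\|z-\bar z\|\le C\sqrt D$. This gives the first two assertions about $\bar\theta$.

For $j\in\mathcal S$ the mass $z_j$ is bounded below, so (A.2) gives $|\mu_j||z_j-\bar z_j|\le Cr\sqrt D$. For $j\in\mathcal T\setminus\mathcal S$,

$$|z_j-\bar z_j|\le\min\{z_j,C\sqrt D\}\le C\sqrt{z_j}\,D^{1/4},$$

so (A.2) gives $|\mu_j||z_j-\bar z_j|\le CrD^{1/4}$. Substitute these bounds into (A.3) and use $r\le\sqrt D\le1$.

**Step 3: the regular case.** Use instead the system $N\bar z\in\mathcal P$, $\bar z_j=z_j$ for $j\in\mathcal T\setminus\mathcal S$. Regularity lets us choose the coordinates in $\mathcal S$ so that $(N\bar z)_{\mathcal I}=(Nz^\star)_{\mathcal I}$, so the system is feasible. Lemma 3.4 gives a solution with $\|z-\bar z\|\le C\sqrt D$, which is nonnegative when the neighborhood is small. Only $j\in\mathcal S$ now contributes to the sum in (A.3). ∎

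### A.3 Proof of Theorem 4.4

By Lemma 3.3 it suffices to prove the bound for each of the finitely many bilinear models. In this proof $F$, $\gamma$, $\kappa$ and $\epsilon$ refer to one such model, and $r=\|B(q,2\kappa)u\|$.

The set of pairs $(u,q)$ with $\|u\|=1$, $\gamma(u)\ge\gamma_{\min}$ and $q\in\Sigma_n$ is compact. We show that each pair $(u^\star,q^\star)$ has a neighborhood on which

$$|\gamma(u)-\gamma^\star|\le C(r^{4/3}+\epsilon),\qquad\gamma^\star:=\gamma(u^\star).\tag{A.4}$$

A finite subcover then supplies $\Gamma$ and $C$.

If $r+\epsilon>0$ at $(u^\star,q^\star)$, then (A.4) follows from continuity. Otherwise $(u^\star,q^\star,2\gamma^\star)$ is stationary, and

$$\mathcal I_0:=\operatorname{supp}q^\star\ \subseteq\ \mathcal I:=\{i:F_i(u^\star)=\gamma^\star\}.$$

Apply Proposition 4.2 with these sets to $(u,q,2\kappa)$. By (3.1),

$$\gamma^\star-\gamma(u)=\sum_iq_i^\star(F_i(u)-\gamma(u))+\tfrac12u^\top B^\star u .$$

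Define the following sum of nonnegative terms:

$$Q=\sum_iq_i^\star(F_i(u)-\gamma(u))+\tfrac12\sum_{j\in\mathcal T}u_j^\top B_j^\star u_j+r^2 .$$

Since $\|u_j\|\le Cr$ outside $\mathcal T$,

$$|\gamma^\star-\gamma(u)-Q|\le Cr^2,\qquad|\gamma^\star-\gamma(u)|\le CQ.\tag{A.5}$$

Thus $F_i(u)\ge\gamma^\star-CQ$ for all $i$, and $|F_i(u)-\gamma^\star|\le CQ$ for $i\in\mathcal I_0$. So $\operatorname{dist}(F(u),\mathcal P)\le CQ$. As $Q\le1$ on a small neighborhood, $D\le CQ$.

Let $\bar\theta$ be the comparison point. From $B^\star\bar\theta=0$ and (3.1) we get $\gamma^\star\|\bar\theta\|^2=q^{\star\top}F(\bar\theta)=\gamma^\star$, so $\|\bar\theta\|=1$. Moreover $F_i(\bar\theta)\ge\gamma^\star$ for every $i$. For $i\notin\mathcal I$ this holds because $F(\bar\theta)$ is close to $F(u^\star)$. Finally, $u^\top Bu=0$ by (3.1). Consequently

$$\gamma^\star-\kappa\le q^\top F(\bar\theta)-\kappa=\tfrac12\big(u^\top Bu-\bar\theta^\top B\bar\theta\big)\le CrQ^{1/4}.$$

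Together with (A.5) this gives $Q\le\epsilon+CrQ^{1/4}$. Young's inequality yields $Q\le C(\epsilon+r^{4/3})$, and (A.4) follows. ∎

If the triple is regular on $\mathcal I$, the same proof gives $Q\le\epsilon+CrQ^{1/2}$, and hence (A.4) with $r^2$ in place of $r^{4/3}$.

### A.4 Proof of Theorem 4.5

**Lemma A.1.** Fix $A_1,\dots,A_m\in\mathbb R^{k\times d}$, $\lambda>0$ and $b\in\mathbb R$. Consider all vectors $bg+\sum_{j\in\mathcal S}z_jA_jA_j^\top g$, where $\mathcal S\subseteq\mathcal T\subseteq[m]$, $z\in\mathbb R^{\mathcal S}$, $\|A_j^\top g\|=\lambda$ for $j\in\mathcal T$, and

$$\operatorname{rank}(A_jA_j^\top g)_{j\in\mathcal S}<\operatorname{rank}(A_jA_j^\top g)_{j\in\mathcal T}.$$

These vectors form a null set in $\mathbb R^k$.

*Proof.* Choose bases of the two families, indexed by $\mathcal S'$ and $\mathcal T'$, so that $|\mathcal S'|<|\mathcal T'|$. The gradient of $\frac12\|A_j^\top g\|^2$ is $A_jA_j^\top g$. Hence $g$ belongs to the smooth manifold

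$$\mathcal M=\{g:\|A_j^\top g\|=\lambda\ (j\in\mathcal T'),\ (A_jA_j^\top g)_{j\in\mathcal T'}\text{ linearly independent}\}$$

of dimension $k-|\mathcal T'|$. The vector in question lies in the image of the smooth map $(g,z')\mapsto bg+\sum_{j\in\mathcal S'}z'_jA_jA_j^\top g$ on $\mathcal M\times\mathbb R^{\mathcal S'}$. This domain has dimension below $k$, so the image is null. There are finitely many pairs $(\mathcal S',\mathcal T')$. ∎

Call an input tuple *bad* if some bilinear model has a pair $(u^\star,q^\star)$ with $r=\epsilon=0$ and $\gamma^\star>0$ whose triple is not regular on the set $\mathcal I$ of Section A.3. It suffices to show that bad tuples form a null set. By the Tarski–Seidenberg theorem this set is semialgebraic, hence measurable.

Fix inputs $x_i$ and rescale them to $s_ix_i$ with $s_i>0$. The projections $P_j$ do not change, and $A_j$ becomes $\operatorname{diag}(s)A_j$. Suppose the rescaled tuple is bad, and put $g=\operatorname{diag}(s)q^\star/(2\gamma^\star)$. Then $g$ is supported on $\mathcal I$, and $\|A_j^\top g\|=1$ for $j\in\mathcal T$. The columns of $N$ are $\frac12\operatorname{diag}(s)A_jA_j^\top g$. The equalities $(Nz^\star)_i=\gamma^\star$ become

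$$\frac1{s_i}=\sum_{j\in\mathcal S}\frac{z_j^\star}{2\gamma^\star}(A_jA_j^\top g)_i\qquad(i\in\mathcal I).$$

Apply Lemma A.1 with $b=0$ and $\lambda=1$ to the rows of the $A_j$ indexed by $\mathcal I$. It places $(1/s_i)_{i\in\mathcal I}$ in a null set that does not depend on $s$. There are finitely many patterns and sets $\mathcal I$, so almost no rescaling is bad. Fubini's theorem, in polar coordinates for each $x_i$, completes the proof. ∎

### A.5 Proof of Theorem 4.6

By Lemma 3.3 and compactness, it again suffices to work with one bilinear model near a critical point $\theta^\star$. Put $g=-\nabla f(F(\theta))$, so that $\nabla\Phi=B(g,\lambda)\theta$. Write $F^\star=F(\theta^\star)$ and take $\mathcal I_0=\mathcal I=[n]$, so that $\mathcal P=\{F^\star\}$. By (3.1) and $B^\star\theta^\star=0$,

$$\Phi(\theta)-\Phi(\theta^\star)=\big[f(F(\theta))-f(F^\star)+g^{\star\top}(F(\theta)-F^\star)\big]+\tfrac12\theta^\top B^\star\theta.\tag{A.6}$$

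Near $\theta^\star$ the bracket is at least $c\|F(\theta)-F^\star\|^2$. Let $Q$ be the bracket plus $\frac12\sum_{j\in\mathcal T}\theta_j^\top B_j^\star\theta_j+r^2$. Then $D\le CQ$ and $|\Phi(\theta)-\Phi(\theta^\star)-Q|\le Cr^2$.

The comparison point satisfies $\Phi(\bar\theta)=\Phi(\theta^\star)$ by (A.6). Convexity of $f$ gives

$$\Phi(\theta)-\Phi(\bar\theta)\le\tfrac12\big(\theta^\top B\theta-\bar\theta^\top B\bar\theta\big)\le CrQ^{1/4}.$$

Hence $|\Phi(\theta)-\Phi(\theta^\star)|\le CQ\le Cr^{4/3}$. At a regular triple the bound is $Cr^2$.

In regression, $Y=g^\star+\sum_{j\in\mathcal S}z_j^\star A_jA_j^\top g^\star/(2\lambda)$. By Lemma A.1 with $b=1$, for almost every $Y$ all critical points of all bilinear models give regular triples. ∎

## B Postponed Proofs in Section 5

### B.1 Technical lemmas

Write $\rho=\|\theta\|$, $p_{ij}=w_j^\top x_i$, and

$$Z(\theta)=\sum_ie^{-F_i(\theta)},\qquad q_i(\theta)=\frac{e^{-F_i(\theta)}}{Z(\theta)},\qquad H(\theta)=\frac{-\log Z(\theta)}{\rho^2},\qquad\kappa=\frac{q(\theta)^\top F(\theta)}{\rho^2}.$$

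Since $\rho^2(\kappa-H)$ is the entropy of $q(\theta)$,

$$H\le\gamma\le\kappa\le H+\rho^{-2}\log n.\tag{B.1}$$

Define the clock $\tau_t=\int_0^tZ(\theta^s)\,ds$ for the flow and $\tau_t=\eta\sum_{k<t}Z(\theta^k)$ for the discrete methods. Call the values $\tau_t$ *grid times*. Set $\theta(\tau_t)=\theta^t$, interpolate linearly in the discrete case, and write $u(\tau)$ and $\gamma(\tau)$ accordingly. Primes on these curves denote derivatives in $\tau$.

Fix $\gamma_{\min}>0$. Constants in this subsection depend only on the data, $m$, $\eta$ and $\gamma_{\min}$.

**Lemma B.1.** There are $\beta\in(0,\frac12]$ and $R_{\min}$ with the following property. Let $T=\tau_t$ satisfy $R:=\rho(T)\ge R_{\min}$ and $\gamma(T)\ge\gamma_{\min}$, and put $\omega=e^{-\gamma_{\min}R^2/10}$. Then there is a grid time $T^+=\tau_{t^+}\in[T+\beta,T+2\beta]$ such that on $[T,T^+]$ we have $R/2\le\rho\le2R$, $\gamma\ge\gamma_{\min}/2$ and, almost everywhere,

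$$\|\theta'-J(\theta,\xi)^\top q(\theta)\|\le\omega,\qquad\xi_{ij}=\mathbf 1\{p_{ij}>0\}\text{ whenever }|p_{ij}|>\omega,\tag{B.2}$$

for a measurable $\xi(\tau)\in[0,1]^{n\times m}$. Moreover,

$$(\log\rho)'=2\kappa+O(\omega),\qquad\rho(T^+)\ge e^cR,\qquad e^{cR^2}\le t^+-t\le e^{CR^2}.\tag{B.3}$$

*Proof.* Choose $c_0\le\frac12$ so that $\gamma\ge\gamma_{\min}/2$ on the ball $\mathcal U$ of radius $c_0R$ about $\theta(T)$. On $\mathcal U$,

$$e^{-CR^2}\le Z\le\omega_0:=ne^{-\gamma_{\min}R^2/8},\qquad-\ell'(F_i)=e^{-F_i}(1+O(\omega_0)).$$

Also $\|J\|\le CR$ there, and $F$ and $q$ are $CR$-Lipschitz. This proves (B.2) for the flow while it remains in $\mathcal U$.

Consider an epoch that starts at a point $\theta$ in the concentric ball of half the radius. We claim that every inner iterate $\tilde\theta$ lies within $C\eta Z(\theta)R$ of $\theta$. Indeed, for large $R$ this bound gives $\tilde\theta\in\mathcal U$ and $|F_i(\tilde\theta)-F_i(\theta)|\le C\omega_0R^2\le1$. So example $i$ contributes a step of length $O(\eta e^{-F_i(\theta)}R)$, with a constant independent of the one in the claim. Induction over the batches proves the claim.

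It follows that $-\ell'(F_i(\tilde\theta))=e^{-F_i(\theta)}(1+O(\omega_0R^2))$. Let $\xi$ collect the slopes used for the $n$ examples during the epoch. The interpolated velocity is then $J(\theta(\tau),\xi)^\top q(\theta(\tau))+O(\omega_0R^3)$, and the preactivations at $\tilde\theta$ and $\theta(\tau)$ differ by $O(\omega_0R)$. Since $\omega_0R^3=o(\omega)$, (B.2) holds for large $R$.

The speed is at most $CR$, so for small $\beta$ the curve stays in the smaller ball up to clock time $T+2\beta$. Let $T^+$ be the first grid time that is at least $T+\beta$. The bounds on $Z$ show that it exists, is at most $T+2\beta$, and satisfies the estimate on $t^+-t$. Finally, $J(\theta,\xi)\theta=2F(\theta)+O(\omega R)$ gives the formula for $(\log\rho)'$, and $\kappa\ge\gamma_{\min}/2$ gives the growth of $\rho$. ∎

The next lemma finds a time scale at which kink crossings cost little.

**Lemma B.2.** Let $\phi\ge0$ be $K$-Lipschitz on an interval of length at most $1$. Divide the interval into $2^l$ equal closed blocks, and let $M_l$ be the sum of $\max_I\phi$ over the blocks $I$ that contain a zero of $\phi$. Then $\sum_{l\ge0}M_l^2\le4K^2$.

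*Proof.* Let $h$ be the block length. On a block that contains a zero, $\phi\le Kh$ and $\int_I\phi\ge(\max_I\phi)^2/(2K)$. There are at most $1/h$ blocks, so Cauchy–Schwarz gives

$$M_l^2\le2K\int(\phi/h)\,\mathbf 1\{\phi\le Kh\}.$$

Summed over $l$, the integrand is a geometric sum bounded by $2K$. ∎

**Lemma B.3.** Suppose the GEB holds with $\alpha\in\{4/3,2\}$, and let $\Gamma$ be its finite set at level $\gamma_{\min}/4$. In Lemma B.1, after enlarging $R_{\min}$, there is $V\in[0,C]$ such that for all $\tau\in[T,T^+]$:

1. $\gamma(T^+)-\gamma(T)\ge V^2-C_0/R$, and $-C_0/R\le\gamma(\tau)-\gamma(T)\le V^2+C_0/R$.
2. $\|u(\tau)-u(T)\|\le V+C_0/R$.
3. $\operatorname{dist}(\gamma(T),\Gamma)\le C(V^\alpha+1/R)$.

Here $C_0$ is a constant. In addition, some unit vector within $V+C/R$ of $u(T)$ has $r+\epsilon\le C(V+1/R)$ for a suitable multiplier and admissible matrix.

*Proof.* **Step 1: one block.** Divide $[T,T^+]$ into $2^l$ equal blocks of length $h\in[\sqrt\omega,R^{-4}]$. At least $cR^2$ values of $l$ are available. On a block $I$, let $\Delta$ denote increments and evaluate $\theta,\rho,u,q,\kappa,H$ at the left endpoint. Let $\bar\xi$ be the average of $\xi$ over $I$, and put

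$$G=J(u,\bar\xi)^\top q,\qquad v_I=G-2\kappa u .$$

Let $\mathcal K_I$ be the set of pairs $(i,j)$ with $|p_{ij}|\le\omega$ somewhere on $I$. For such pairs, $|p_{ij}|\le ChR$ throughout $I$. For all other pairs, $p_{ij}$ has constant sign and $\bar\xi_{ij}=\mathbf 1\{p_{ij}>0\}$. Hence

$$u^\top G=2\kappa+O(h),\qquad\|G\|^2=\|v_I\|^2+4\kappa^2+O(h).$$

On $I$, the vector $\theta$ varies by $O(hR)$ and $q$ by $O(hR^2)$. Integrating (B.2) gives $\Delta\theta=h\rho(G+O(R^{-2}))$. Therefore

$$\Delta u=h\,(v_I+O(R^{-2})),\qquad\Delta(\rho^2)=h\rho^2(4\kappa+O(R^{-2})).\tag{B.4}$$

Put $\chi_I=R^{-1}\sum_{(i,j)\in\mathcal K_I}|\Delta p_{ij}|$. The quantity $\Delta\sigma(p_{ij})-\bar\xi_{ij}\Delta p_{ij}$ vanishes outside $\mathcal K_I$, and on $\mathcal K_I$ its absolute value is at most $|\Delta p_{ij}|$. Thus

$$\Delta F=J(\theta,\bar\xi)\Delta\theta+O(R^2\chi_I+h^2R^2).$$

As a function of $F$, $-\log Z$ has gradient $q$ and bounded Hessian. Also $\|\Delta F\|^2=O(h^2R^4)=O(h)$. Consequently

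$$\Delta(-\log Z)=\rho^2\big(h\|G\|^2+O(hR^{-2}+\chi_I)\big).$$

Combining this with (B.4) and then (B.1),

$$\Delta H=h(\|G\|^2-4\kappa H)+O(hR^{-2}+\chi_I)=h\|v_I\|^2+O(hR^{-2}+\chi_I).\tag{B.5}$$

**Step 2: choice of scale.** Apply Lemma B.2 to the $nm$ functions $\phi_{ij}=(|p_{ij}|-\omega)_+/R$, which are $C$-Lipschitz. A block $I$ contains a zero of $\phi_{ij}$ exactly when $(i,j)\in\mathcal K_I$. Among the $cR^2$ available values of $l$, one satisfies $\sum_{i,j}M_l(\phi_{ij})\le C/R$. For that value,

$$\sum_I\chi_I\le2\sum_{i,j}M_l(\phi_{ij})+C\omega/h\le C/R .$$

Set $V^2=\sum_Ih\|v_I\|^2$. Within a block, $u$ and $\gamma$ vary by $O(h)$. Summing (B.5) and using (B.1) proves assertion 1. Summing (B.4) and using Cauchy–Schwarz proves assertion 2.

**Step 3: the error bound.** Some block has $\|v_I\|^2\le V^2/\beta$. Consider the polyhedral cone on which $p_{ij}=0$ for $(i,j)\in\mathcal K_I$ and every other $p_{ij}$ is zero or has the sign it has on $I$. The vector $u$ violates these constraints by $O(h)$. There are finitely many such cones, so Lemma 3.4 and normalization give a unit vector $\hat u$ in the cone with $\|\hat u-u\|\le Ch$.

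The matrix $\bar\xi$ is admissible at $\hat u$, and $\gamma(\hat u)\ge\gamma_{\min}/4$. The residuals of $(\hat u,q,\bar\xi)$ satisfy $r\le\|v_I\|+Ch$ and, by (B.1), $\epsilon\le CR^{-2}$. This proves the final claim. The GEB at $\hat u$, assertion 1 and $V^2\le CV^\alpha$ prove assertion 3. ∎

### B.2 Proof of Theorems 5.1 and 5.2

Take $\alpha=4/3$ from Theorem 4.4, or $\alpha=2$ from Theorem 4.5. By Assumption 3.2, for some $\gamma_{\min}>0$ there is a grid time $T_0$ with $\gamma(T_0)\ge2\gamma_{\min}$ and with $R_0=\rho(T_0)$ as large as we wish.

Define $T_{k+1}=T_k^+$, $R_k=\rho(T_k)$ and $\gamma_k=\gamma(T_k)$, and let $V_k$ be given by Lemma B.3. By induction, $e^cR_k\le R_{k+1}\le2R_k$ and

$$\gamma_k\ge\gamma(T_0)-C_0\sum_{i<k}R_i^{-1}\ge\gamma_{\min}.$$

So the construction continues forever, and for all $\tau\ge T_0$,

$$\gamma(\tau)\ge\gamma(T_0)-C/R_0,\qquad\rho(\tau)\ge cR_0e^{c(\tau-T_0)}.\tag{B.6}$$

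Only the conditions at $T_0$ were used, which justifies the remark after Assumption 3.2. Since $\log R_k\asymp k$, (B.3) shows that for large $t$ with $\tau_t\in[T_k,T_{k+1}]$,

$$k\asymp\tau_t\asymp\log\log t.\tag{B.7}$$

The sequence $\gamma_k+C_0\sum_{i<k}R_i^{-1}$ is bounded and increases by at least $V_k^2$ at step $k$. Hence $\gamma_k\to\gamma_\infty$ and $V_k\to0$. By assertion 3 of Lemma B.3, $\gamma_\infty\in\Gamma$. Since $\Gamma$ is finite, $\operatorname{dist}(\gamma_k,\Gamma)=|\gamma_k-\gamma_\infty|$ for large $k$.

Put

$$E_k=\gamma_\infty-\gamma_k+2C_0\sum_{i\ge k}R_i^{-1},\qquad W_k=V_k^2+C_0/R_k .$$

Then $E_k-E_{k+1}\ge W_k$ and $E_k\to0$, so $E_k\ge C_0\sum_{i\ge k}R_i^{-1}>0$. It follows that $|\gamma(\tau)-\gamma_\infty|\le2E_k$ on $[T_k,T_{k+1}]$. For large $k$, assertion 3 gives $E_k\le C(V_k^\alpha+1/R_k)\le CW_k^{\alpha/2}$. Therefore

$$E_k-E_{k+1}\ge cE_k^{2/\alpha}.\tag{B.8}$$

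If $\alpha=4/3$, then $E_{k+1}^{-1/2}-E_k^{-1/2}\ge c/2$, so $E_k=O(k^{-2})$. If $\alpha=2$, then $E_k=O(e^{-ck})$.

By (B.8) and concavity of $E\mapsto E^{1-1/\alpha}$,

$$V_k+C_0/R_k\le C\sqrt{E_k-E_{k+1}}\le C\,\frac{E_k-E_{k+1}}{E_k^{1/\alpha}}\le C\big(E_k^{1-1/\alpha}-E_{k+1}^{1-1/\alpha}\big).$$

Summing and using assertion 2 shows that $u(\tau)$ converges, with $\|u(\tau)-u^\infty\|\le CE_k^{1-1/\alpha}$ for $\tau\ge T_k$. Now (B.7) gives all the stated rates.

Admissibility is preserved under limits. The final claim of Lemma B.3 and compactness therefore show that $u^\infty$ is a KKT direction. ∎

### B.3 Proof of Theorem 5.3

Since $\|x_1\|=\|x_2\|=\|x_1+x_2\|=2$, we have $F_1+F_2\le\sum_j2|a_j|\|w_j\|\le\rho^2$. Thus $\gamma\le\frac12$ at every width.

For large $R$, start at distance less than $R^{-2}$ from the point

$$\theta_1=(R,(0,R)),\qquad\theta_2=(2,x_1),\qquad\theta_j=(0,(0,-2))\quad(j\ge3).$$

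The initial margin is $\frac12-O(R^{-2})$. Apply Section B.2 with $T_0=0$ and $\gamma_{\min}=\frac15$. By (B.6), Assumption 3.2 holds and

$$1-2\gamma(\tau)\le C/R,\qquad\int_0^\infty\rho^{-1}\,d\tau\le C/R.\tag{B.9}$$

The finite set $\Gamma$ does not depend on $R$, so $\gamma_\infty=\frac12$ for large $R$. Hence the limit is a global maximizer, and $1-2\gamma(\tau)=O(\tau^{-2})$. Also $\omega\le1/\rho$ in (B.2).

Write $\theta_1=(a,(s,b))$ and define

$$v=\tfrac12w_2^\top x_1,\qquad p=a_2+v,\qquad\Lambda=F_1-F_2,\qquad\delta=q_1-q_2=-\tanh(\Lambda/2).$$

**Step 1: the activation pattern is constant.** Initially $|\Lambda|<8.5$, and

$$w_1^\top x_1,\quad w_1^\top x_2,\quad a_2,\quad w_2^\top x_1,\quad-w_2^\top x_2,\quad-w_j^\top x_i\ (j\ge3)\tag{B.10}$$

all exceed $3/2$. Consider the maximal interval on which they exceed $1$ and $|\Lambda|<9$. There, up to errors $O(1/\rho)$, (B.2) reads

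$$a'=b+\sqrt3\,\delta s,\quad b'=a,\quad s'=\sqrt3\,\delta a,\quad a_2'=(1+\delta)v,\quad w_2'=\tfrac12(1+\delta)a_2x_1,\quad\theta_j'=0\ (j\ge3).$$

In particular, $v'=(1+\delta)a_2+O(1/\rho)$. We have $1+\delta>0$ and $x_1^\top x_2<0$. By (B.9), the last four kinds of quantities in (B.10) therefore never fall more than $C/R$ below their initial values. The same equations show that $a_2-v$, the component of $w_2$ orthogonal to $x_1$, and the neurons $j\ge3$ remain bounded.

Since $F_1+F_2=2ab+2a_2v$ and $\Lambda=2\sqrt3\,as+2a_2v$,

$$\rho^2(1-2\gamma)\ge(a-b)^2+s^2,\qquad p^2=-4\sqrt3\,as+O(1).\tag{B.11}$$

By (B.9), the quantities $|a-b|$, $|s|$ and $p$ are $o(\rho)$ as $R\to\infty$, uniformly in time. As $b>0$, both $a$ and $b$ equal $\rho(1/\sqrt2+o(1))$. So the first two quantities in (B.10) stay above $3/2$. Finally,

$$\Lambda'=2\sqrt3\,bs+6\delta(a^2+s^2)+2(1+\delta)(a_2^2+v^2)+O(1)=\rho^2(3\delta+o(1)).$$

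Hence $|\Lambda|$ decreases whenever $8.5\le|\Lambda|\le9$. For large $R$ the maximal interval is therefore $[0,\infty)$. Fix such an $R$.

**Step 2: the second neuron vanishes slowly.** Put $\psi=s/a$, so that $|\psi|\le\frac12$. The equations above, (B.1) and (B.3) give, up to errors $O(1/\rho)$,

$$(\log p)'=1+\delta,\qquad(\log\rho)'=2\gamma,\qquad(\operatorname{artanh}\psi)'=\sqrt3\,\delta-\frac ba\,\frac{\psi}{1-\psi^2}.$$

Define $\zeta=(p/\rho)\exp(-\operatorname{artanh}(\psi)/\sqrt3)$. Then $\zeta\asymp p/\rho\asymp\|u_2\|$, and $\delta$ cancels in its derivative:

$$(\log\zeta)'=\frac{b\,\psi}{\sqrt3\,a(1-\psi^2)}+(1-2\gamma)+O(1/\rho).$$

By (B.11), $\psi=-p^2/(4\sqrt3a^2)+O(\rho^{-2})$. Thus $(\log\zeta)'=-K(\tau)\zeta^2+\iota(\tau)$, where $c\le K\le C$ and $\iota$ is integrable on $[0,\infty)$. Equivalently,

$$(\zeta^{-2})'=2K-2\iota\,\zeta^{-2}.$$

The integrating factor of this linear equation is bounded above and below, so $\zeta^{-2}\asymp\tau$ for large $\tau$.

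Consequently $u_2^\infty=0$ and $\|u-u^\infty\|\ge\|u_2\|\ge c\tau^{-1/2}$. Since $\rho$ grows exponentially, $|\psi|\ge c/\tau$ for large $\tau$, and (B.11) gives $1-2\gamma\ge c\psi^2\ge c\tau^{-2}$. Now apply (B.7) and Theorem 5.1. ∎

### B.4 Proof of Theorem 5.4

An absolutely continuous function has derivative zero almost everywhere on its zero set. Applying this to each $w_j^\top x_i$ gives $\frac d{dt}F=J(\theta,\xi)\dot\theta$, and hence $\frac d{dt}\Phi=-\|\dot\theta\|^2$, almost everywhere. Since $\Phi$ is coercive, the trajectory is bounded and $\Phi$ decreases to a limit $\Phi_\infty$. As $\|\dot\theta\|^2$ is integrable, Theorem 4.6 gives $\Phi_\infty\in\Gamma$.

For almost all large $t$, the gap $E=\Phi-\Phi_\infty$ therefore satisfies $E\le C\|\dot\theta\|^\alpha$. If $E$ reaches zero, the trajectory stops. Otherwise

$$\dot E\le-cE^{2/\alpha},\qquad\|\dot\theta\|=-\dot E/\|\dot\theta\|\le-C\,\tfrac d{dt}E^{1-1/\alpha}.$$

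Integrating gives convergence, with the stated rates for $\alpha=4/3$ and $\alpha=2$.

For tightness, take $n=m=d=1$, $x_1=y_1=1$, $f(p)=\frac12(p-\lambda)^2$, and start with $a_1=w_1>0$. Then $a_1=w_1$ at all times and $\dot a_1=-a_1^3$. Hence $\|\theta^t\|\asymp t^{-1/2}$ and $E=a_1^4/2\asymp t^{-2}$. ∎
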